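# Lexicographic Max-Ordering with Anonymous Random Weights – Nearly Tight Oracle Bounds for Sum Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lexicographic max-ordering problems with $Q$ sum objectives over an arbitrary family of feasible sets of size at most $k$. The family is accessible through an oracle for the one criterion sum problem with real weights. The weights are random and anonymous. The $Q$ weights of each element are arbitrary numbers in $[0,1]$, assigned to the criteria in random order and perturbed by normal noise of standard deviation $\sigma\le1$.

Section 2 shows that every sufficiently large family of solutions is likely to contain one whose objective values are almost equal.

Section 3 deduces that ranking finds a lexicographic max-ordering solution, with high probability, after $\exp(\tilde O(\sqrt{kQ}/\sigma))$ oracle calls. If all feasible sets have size $k\ge Q$ and the weights are independent and identically normal, then $\exp(\tilde O(\sqrt{kQ}))$ calls give the whole pareto set with high probability.

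Section 4 proves that every oracle algorithm needs $\exp(\Omega(\sqrt{kQ}/\sigma))$ calls for lexicographic max-ordering in the anonymous model if $2\le Q\le\sigma^2k/\ln^3k$. Without the random order, $\exp(\Omega(k))$ calls are needed already for two criteria.

## 1 Introduction

Let $E$ be a ground set of $m$ elements. Let $\mathcal F\subseteq\mathcal P(E)$ be a nonempty family of feasible solutions, each with at most $k\le m$ elements. Every element has a weight vector $w(e)\in\mathbb R^Q$, where $Q\ge2$. For a function $x$ on $E$ we write $x(F)=\sum_{e\in F}x(e)$. The objectives to be minimized are $f_q(F)=w_q(F)$.

**Definition 1** *Let $\Theta(y)$ be the vector $y\in\mathbb R^Q$ sorted in nonincreasing order. A feasible solution is*

1. *pareto optimal if no feasible solution is at least as good in all objectives and better in one,*
2. *max-ordering optimal if it minimizes $\max_qf_q(F)$,*
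3. *lex-MO optimal if it minimizes $\Theta(f(F))$ lexicographically.*

Ehrgott [7] introduced lex-MO solutions for combinatorial problems and showed that they are pareto and max-ordering optimal. His algorithms work for any $\mathcal F$ by calling a one criterion algorithm repeatedly. They do not cover two or more sum objectives, where the problem is NP-hard [5, 9]. We ask how many calls of this kind are needed for sum objectives when the weights are random.

An *oracle call* returns a minimizer of $x(F)$ over $\mathcal F$ for a given $x\in\mathbb R^E$. If all feasible sets have the same size, a constant can be added to all weights, so signs play no role. We count oracle calls. The remaining work of our algorithms is polynomial in $m$, $Q$ and the number of calls, in real arithmetic.

A basic property of lex-MO solutions is *anonymity*: the numbering of the criteria is irrelevant [7, Proposition 4]. We require the same of the distribution of the data.

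**Definition 2** *Let $0<\sigma\le1$. The weights are $\sigma$-anonymous if*
$$w(e)=u(e)+\sigma g(e),$$
*where all vectors $u(e),g(e)$ are independent, $g(e)$ is standard normal in $\mathbb R^Q$, and $u(e)\in[0,1]^Q$ has a distribution that is invariant under permutations of the coordinates. This distribution may depend on $e$.*

**Example 1** *Each of the following choices of $u$ gives $\sigma$-anonymous weights.*

1. *An adversary chooses $Q$ numbers for each element, and these are put in random order, independently for each element.*
2. *The criteria are $Q$ scenarios, drawn independently from an arbitrary product distribution on $[0,1]^E$.*
3. *Each element has an arbitrary nominal cost, common to all criteria.*

Our main result is that the oracle complexity of the lex-MO problem in this model is
$$\exp\big(\tilde\Theta(\sqrt{kQ}/\sigma)\big)\qquad\text{for }2\le Q\le\sigma^2k/\ln^3k .$$
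Here the tilde hides powers of $\ln(mQ/\sigma)$, and a small probability of failure is allowed. The upper bound (Theorem 1) holds for every $\mathcal F$ and is attained by ranking the solutions by average weight. The lower bound (Theorem 3) holds for every oracle algorithm. Anonymity is what causes the square root: without it the complexity is exponential in $k$, even with noise (Theorem 4). For identically distributed normal weights and feasible sets of equal size we obtain a similar upper bound for the whole pareto set (Theorem 2).

Ranking is a classical method for max-ordering problems, see Hamacher and Ruhe [9] and Ehrgott and Skriver [8]. What is new here is its analysis. We know of no earlier subexponential bound that holds for arbitrary $\mathcal F$.

The closest results come from probabilistic and smoothed analysis. Beier and Vöcking [1] characterize polynomial smoothed complexity by the existence of a randomized pseudopolynomial algorithm. For fixed $Q$ the smoothed number of pareto solutions is polynomial for every $\mathcal F$ [17, 14, 4], but the known ways to find them quickly use such an algorithm or other special structure. Where this is available, as for spanning trees, those results are stronger than ours. We need only the one criterion problem, so our bounds also apply to closed sets of a partial order, stable matchings, and common bases of two matroids given by oracles. Random integer programs are analysed in [6, 2] by means of discrepancy lemmas for the full cube $\mathcal P(E)$. Proposition 3 below is a lemma of this type for an arbitrary family. Worst case lower bounds for linear optimization oracles appear in [12].

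## 2 Properties of Randomly Weighted Families

In this section $\mathcal A$ is a nonempty family of subsets of $E$ of size at most $k$. For $h\in\mathbb R^E$ let $M_{\mathcal A}(h)=\max_{F\in\mathcal A}h(F)$. The *width* of $\mathcal A$ is $\omega(\mathcal A)=\mathbb E\,M_{\mathcal A}(h)$, where $h$ is standard normal. Norms without index are Euclidean. The first proposition collects known facts.

**Proposition 1**

1. *$\Pr(|M_{\mathcal A}(h)-\omega(\mathcal A)|>t\sqrt k)\le2e^{-t^2/2}$, and every median of $M_{\mathcal A}(h)$ is within $\sqrt k$ of $\omega(\mathcal A)$.*
2. *If $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_J$, then $\omega(\mathcal A)\le\max_j\omega(\mathcal A_j)+\sqrt{2k\ln J}$.*
3. *$|\mathcal A|\le(m+1)^{\sqrt{2\pi}\,\omega(\mathcal A)}$.*

**Proof:**
The function $M_{\mathcal A}$ is $\sqrt k$-Lipschitz. Hence $M_{\mathcal A}(h)-\omega(\mathcal A)$ is subgaussian with variance factor $k$ [3, Chapter 5]. This gives 1, and the maximal inequality for subgaussian variables [3, Section 2.5] gives 2.

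For 3, let $S$ be a largest set all of whose subsets have the form $F\cap S$ with $F\in\mathcal A$. The Sauer–Shelah lemma [18] gives $|\mathcal A|\le(m+1)^{|S|}$. Choose $F$, depending only on the values of $h$ on $S$, with $F\cap S=\{e\in S:h(e)>0\}$. Then $\omega(\mathcal A)\ge\mathbb E\,h(F)=|S|/\sqrt{2\pi}$.

□

We also use that a standard normal vector in $\mathbb R^d$ has norm at most $\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.

For the next two propositions let $\gamma(e)$, $e\in E$, be independent standard normal vectors in $\mathbb R^d$. Fix $t\ge1$ and put
$$\rho=\sqrt k\,(\sqrt d+2t).$$
The convex hull of the points $\gamma(F)$ is roughly a ball of radius $\omega(\mathcal A)$, as in Milman's proof of Dvoretzky's theorem [13]. We need more: near a given point of this ball lies the image of a subfamily that is still wide.

**Proposition 2** *Let $z\in\mathbb R^d$ with $\|z\|\le\omega(\mathcal A)$, and let $\mathcal A'=\{F\in\mathcal A:\|\gamma(F)-z\|\le\rho\}$. With probability at least $1-6e^{-t^2/2}$, the family $\mathcal A'$ is nonempty and*
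$$\omega(\mathcal A')\ge\omega(\mathcal A)-\|z\|-\rho-\sqrt k .$$

**Proof:**
Let $W=\omega(\mathcal A)$. After a rotation, $z=(W\sin\alpha,0,\dots,0)$ with $0\le\alpha\le\pi/2$. Let $h\in\mathbb R^E$ be standard normal and independent of $\gamma$. Then
$$X=\gamma_1\sin\alpha+h\cos\alpha,\qquad X'=\gamma_1\cos\alpha-h\sin\alpha,\qquad\gamma_2,\dots,\gamma_d$$
are independent standard normal vectors in $\mathbb R^E$. Let $F^*$ maximize $X$ over $\mathcal A$. Given $X$, the vector
$$Y=(X'(F^*),\gamma_2(F^*),\dots,\gamma_d(F^*))$$
is centred normal with covariance $|F^*|$ times the identity. So, except with probability $3e^{-t^2/2}$,
$$|X(F^*)-W|\le t\sqrt k\qquad\text{and}\qquad\|Y\|\le\sqrt k(\sqrt d+t).$$
We have $\gamma_1=X\sin\alpha+X'\cos\alpha$ and $h=X\cos\alpha-X'\sin\alpha$. The two inequalities therefore imply $F^*\in\mathcal A'$ and $h(F^*)\ge W\cos\alpha-\rho$.

The family $\mathcal A'$ depends only on $\gamma$. By Markov's inequality, outside an event of probability $6e^{-t^2/2}$ for $\gamma$, it is nonempty and
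$$\Pr\nolimits_h\big(M_{\mathcal A'}(h)\ge W\cos\alpha-\rho\big)\ge\tfrac12 .$$
Now apply Proposition 1.1 and $W\cos\alpha\ge W-\|z\|$.

□

The precision $\rho$ is of order $\sqrt k$, which is too coarse for exact optimization. We improve it by revealing $\gamma$ in independent pieces of decreasing size. Each piece halves the error and uses up only a small part of the width.

**Proposition 3** *Let $R\ge4\rho$, and let $I\ge1$ be an integer with $\omega(\mathcal A)\ge2(I+1)R$. For $F\in\mathcal A$ let $y(F)\in\mathbb R^d$ be arbitrary fixed vectors of norm at most $R$. With probability at least $1-(6I+1)e^{-t^2/2}$ there is an $F\in\mathcal A$ with*
$$\|y(F)+\gamma(F)\|\le2^{1-I}R .$$

**Proof:**
Put $s_i=2^{-i}\sqrt3/2$. Since $\sum_{i<I}s_i^2+4^{-I}=1$, we may write
$$\gamma=\sum_{i=0}^{I-1}s_i\gamma^{(i)}+2^{-I}\gamma^{(I)}$$
with independent copies $\gamma^{(i)}$ of $\gamma$. Let $y_i(F)=y(F)+\sum_{j<i}s_j\gamma^{(j)}(F)$. We construct nonempty families $\mathcal A_i\subseteq\mathcal A$, depending only on $\gamma^{(0)},\dots,\gamma^{(i-1)}$, such that
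$$\omega(\mathcal A_i)\ge2(I+1-i)R\qquad\text{and}\qquad\|y_i(F)\|\le2^{-i}R\quad(F\in\mathcal A_i).$$

Start with $\mathcal A_0=\mathcal A$, and suppose that $\mathcal A_i$ is given for some $i<I$. The ball of radius $2^{-i}R$ can be covered by $9^d$ balls of a quarter of this radius whose centres lie in it. By Proposition 1.2 one of them, with centre $p$, contains $y_i(F)$ for all $F$ in a subfamily of width at least $\omega(\mathcal A_i)-2.1\sqrt{kd}$. This width exceeds $3R$.

Apply Proposition 2 to this subfamily, to $\gamma^{(i)}$, and to $z=-p/s_i$, whose norm is at most $2R/\sqrt3$. Let $\mathcal A_{i+1}$ be the resulting family. Its members satisfy
$$\|y_{i+1}(F)\|\le2^{-i}R/4+s_i\rho\le2^{-i-1}R .$$
Except with probability $6e^{-t^2/2}$, the loss of width in this step is at most
$$2.1\sqrt{kd}+2R/\sqrt3+\rho+\sqrt k\le3.1\rho+2R/\sqrt3\le2R .$$

Finally choose $F\in\mathcal A_I$ before revealing $\gamma^{(I)}$. Then $\|\gamma^{(I)}(F)\|\le\rho$ except with probability $e^{-t^2/2}$, and the claim follows.

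□

The last property is the isolation argument of [15, 1], applied to the max-ordering objective. Let $z^*=\min_{F\in\mathcal F}\max_qf_q(F)$.

**Proposition 4** *For $\sigma$-anonymous weights, the probability that two different feasible solutions satisfy $\max_qf_q(F)\le z^*+\tau$ is at most $m\tau\sqrt Q/\sigma$.*

**Proof:**
Two such solutions differ in some element $e$. Then the best max-ordering values with $e$ and without $e$ differ by at most $\tau$. Fix $e$ and condition on all data except the mean $\bar g(e)$ of the coordinates of $g(e)$. The difference of the two values is then a constant plus $\sigma\bar g(e)$, which is normal with variance $\sigma^2/Q$. It lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt Q/\sigma$. Sum over $e$.

□

## 3 Algorithms

Both algorithms use Lawler's ranking procedure [11]. It lists the feasible solutions in nondecreasing order of a given linear function and needs $O(m)$ oracle calls per solution. Elements are forced into or out of a solution by weights of large absolute value.

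### 3.1 Lex-MO solutions

Let $c(e)=\frac1Q\sum_qw_q(e)$. Then $c(F)$ is the average of the objective values of $F$.

**Algorithm 1**

Step 1 Let $j=0$ and $z=\infty$.

Step 2 If all feasible solutions have been listed, go to Step 4. Otherwise increase $j$ by one and compute the $j$-th best solution $F_j$ with respect to $c$.

Step 3 Let $z=\min\{z,\max_qf_q(F_j)\}$. If $c(F_j)\le z$, go to Step 2.

Step 4 Return a listed solution with lexicographically smallest $\Theta(f(F))$.

**Theorem 1** *Algorithm 1 always returns a lex-MO solution. Let the weights be $\sigma$-anonymous, let $0<\varepsilon\le1/2$, and put $L=\ln(mQ/(\sigma\varepsilon))$. For every $\mathcal F$, with probability at least $1-\varepsilon$, the number of oracle calls is at most*
$$\exp\big(O(\sigma^{-1}\sqrt{kQ}\,L^{5/2})\big),$$
*with an absolute constant in the exponent.*

**Proof:**
At termination every unlisted solution satisfies $\max_qf_q(F)\ge c(F)>z$. It is therefore not max-ordering optimal and not lex-MO optimal. This proves correctness.

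For a large absolute constant $C$ put
$$t=C\sqrt L,\qquad I=\lceil CL\rceil,\qquad R=\frac{12t\sqrt{kQ}}\sigma,\qquad\tau=\frac{\varepsilon\sigma}{2m\sqrt Q},\qquad N=2(m+1)^{\lceil6(I+1)R\rceil}.$$
We choose $C$ so that
$$\sigma2^{1-I}R\le\tau\qquad\text{and}\qquad p:=(6I+1)e^{-t^2/2}+4Qe^{-2t^2}\le\varepsilon/4 .$$
Since $\ln N=O(\sigma^{-1}\sqrt{kQ}L^{5/2})$, it suffices to show that the algorithm lists at most $2N$ solutions with probability at least $1-\varepsilon$. We may assume $|\mathcal F|\ge2N$.

Let $\tilde u(e)$ and $\tilde g(e)$ be the projections of $u(e)$ and $g(e)$ onto the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)$. Then
$$f(F)=c(F)\mathbf 1+\tilde u(F)+\sigma\tilde g(F).$$
For each $e$, condition on the multiset of coordinates of $u(e)$ and on the mean of the coordinates of $g(e)$. This fixes $c$ and hence the ranking. The vectors $\tilde u(e),\tilde g(e)$ are still independent, and $\tilde g(e)$ is standard normal in dimension $d=Q-1$. By anonymity, each coordinate of $\tilde u(e)$ has mean zero and ranges over an interval of length at most one.

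Let $\mathcal B$ be either $\{F_1,\dots,F_N\}$ or $\{F_{N+1},\dots,F_{2N}\}$. By Hoeffding's inequality [10], each $F\in\mathcal B$ satisfies $\|\tilde u(F)\|\le t\sqrt{kQ}$ except with probability $2Qe^{-2t^2}$. By Markov's inequality, except with probability $4Qe^{-2t^2}$, the solutions with this property form a family $\mathcal A$ of size at least $N/2$. Proposition 1.3 then gives $\omega(\mathcal A)\ge2(I+1)R$.

Now condition on $\tilde u$ as well, and apply Proposition 3 with $\gamma=\tilde g$ and $y(F)=\tilde u(F)/\sigma$. This is allowed because $\|y(F)\|\le R$ and $\rho\le3t\sqrt{kQ}\le R/4$. Altogether, except with probability $p$, some $F\in\mathcal B$ satisfies $\|\tilde u(F)+\sigma\tilde g(F)\|\le\tau$. For this solution
$$\max_qf_q(F)\le c(F_{2N})+\tau .$$

Using both choices of $\mathcal B$, we obtain two different solutions with this property, except with probability $\varepsilon/2$. By Proposition 4, except with a further probability $\varepsilon/2$, this forces $c(F_{2N})>z^*$. A max-ordering optimal solution has $c(F)\le z^*$, so it precedes $F_{2N}$ in the ranking. The algorithm therefore stops at $j=2N$ at the latest.

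□

The same list solves other anonymous problems too. Let $\varphi:\mathbb R^Q\to\mathbb R$ be symmetric, convex and nondecreasing, for example an ordered weighted average with nonincreasing nonnegative weights. An unlisted $F$ satisfies
$$\varphi(f(F))\ge\varphi(c(F)\mathbf 1)\ge\varphi(z\mathbf 1),$$
and the listed solution that attains $z$ has value at most $\varphi(z\mathbf 1)$. So the list contains a minimizer of every such $\varphi$.

### 3.2 The pareto set

Suppose now that all feasible sets have exactly $k$ elements, and that all $w_q(e)$ are independent with the same nondegenerate normal distribution. After an affine change of the weights, as in [7, Proposition 5], we may assume that $w=g$ is standard normal and that the objectives are to be *maximized*. No direction in objective space is then distinguished, and we rank in all directions.

Let $0<\varepsilon\le1/2$ and $L=\ln(mQ/\varepsilon)$. For a large absolute constant $C$ put
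$$t=C\sqrt{QL},\qquad I=\lceil CL\rceil,\qquad R=12t\sqrt k,\qquad Z=8(I+1)R .$$

**Algorithm 2**

Step 1 Choose a set $\Lambda$ of nonnegative unit vectors such that every nonnegative unit vector is within distance $\eta=\varepsilon/(64mQ)$ of $\Lambda$. Normalizing the points of a grid gives $|\Lambda|\le\exp(O(QL))$.

Step 2 For each $\lambda\in\Lambda$ list the $\lceil(m+1)^{11Z}\rceil$ solutions with largest $\langle\lambda,f(F)\rangle$, or all solutions if there are fewer.

Step 3 Return the listed solutions that no listed solution dominates.

**Theorem 2** *Let all feasible sets have size $k\ge Q$, and let the weights be independent and identically normal. Algorithm 2 makes $\exp(O(\sqrt{kQ}\,L^{5/2}))$ oracle calls and returns exactly the pareto set with probability at least $1-\varepsilon$.*

**Proof:**
The bound on the number of calls is immediate. For correctness it suffices to show that every pareto solution is listed. Put $M=M_{\mathcal F}$ and $W=\omega(\mathcal F)$. If $W\le2Z$, all solutions are listed, by Proposition 1.3. So assume $W>2Z$, and put
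$$\alpha=Z/W<\tfrac12,\qquad\Gamma=\alpha Z .$$
Proposition 1.2, applied to single solutions, gives $W\le k\sqrt{2\ln(m+1)}$. Hence $\Gamma\ge1$. Note also that $t\sqrt k\le Z/100$.

Fix $\lambda\in\Lambda$. Let $x(e)=\langle\lambda,g(e)\rangle$ and $\mathcal A(s)=\{F\in\mathcal F:x(F)\ge M(x)-s\}$. We first show that, except with probability $16e^{-t^2/2}$,
$$\omega(\mathcal A(\Gamma))\ge Z/4\qquad\text{and}\qquad\omega(\mathcal A(2\Gamma))\le4Z.\tag{1}$$

We use the rotation argument of Maurey and Pisier [16]. Let $h$ be an independent copy of $x$, and put
$$x_s=x\cos s+h\sin s,\qquad x_s'=-x\sin s+h\cos s .$$
Let $G_s$ maximize $x_s$ over $\mathcal F$. Since $x'_s$ is independent of $x_s$, the variable $x_s'(G_s)$ is centred normal with variance $k$. Moreover
$$M(x_\alpha)-M(x)=\int_0^\alpha x_s'(G_s)\,ds .$$
By Jensen's inequality this difference is subgaussian with variance factor $\alpha^2k$. So, except with probability $8e^{-t^2/2}$, the four numbers
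$$|M(x_\alpha)-M(x)|/\alpha,\qquad|M(x_\alpha)-W|,\qquad|M(x)-W|,\qquad|x'_\alpha(G_\alpha)|$$
are at most $t\sqrt k$. In that case $1-\cos\alpha\le\alpha^2/2$ and $0.95\alpha\le\sin\alpha\le\alpha$ give
$$x(G_\alpha)=M(x_\alpha)\cos\alpha-x'_\alpha(G_\alpha)\sin\alpha\ge M(x)-\Gamma,$$
$$h(G_\alpha)=M(x_\alpha)\sin\alpha+x'_\alpha(G_\alpha)\cos\alpha\ge Z/2 .$$
Also, every $F\in\mathcal A(2\Gamma)$ satisfies
$$h(F)\sin\alpha=x_\alpha(F)-x(F)\cos\alpha\le(1-\cos\alpha)M(x)+\alpha t\sqrt k+2\Gamma\le2.6\,\Gamma,$$
so that $h(F)\le3Z$. Markov's inequality and Proposition 1.1 now yield (1), as in the proof of Proposition 2.

By (1) and Proposition 1.3, all of $\mathcal A(2\Gamma)$ is listed. Let $p=\mathbf 1/(2\sqrt Q)$. The projections of the $g(e)$ onto $\lambda^\perp$ are standard normal and independent of $x$. Apply Proposition 3 to them and to $\mathcal A(\Gamma)$, taking for $y(F)$ the projection of $-p$. Except with probability $(6I+1)e^{-t^2/2}$ we obtain $F_\lambda\in\mathcal A(\Gamma)$ with
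$$\big\|f(F_\lambda)-(x(F_\lambda)-\langle\lambda,p\rangle)\lambda-p\big\|\le2^{1-I}R\le\frac1{8\sqrt Q}.\tag{2}$$
For large $C$ all of this holds for every $\lambda\in\Lambda$ with probability at least $1-\varepsilon/2$. By Markov's inequality we also have $\sum_e\|g(e)\|\le4m\sqrt Q/\varepsilon$ with probability at least $1-\varepsilon/4$.

Let $F$ be an unlisted solution and $y=f(F)$. There is a nonnegative unit vector $\lambda'$ with $\langle\lambda',y\rangle\lambda'\ge y$ coordinatewise: normalize the positive part of $y$, or take a coordinate vector if $y\le0$. Choose $\lambda\in\Lambda$ within distance $\eta$ of $\lambda'$. Since $2\eta\|y\|\le1/(8\sqrt Q)$,
$$\langle\lambda,y\rangle\lambda\ge y-\mathbf 1/(8\sqrt Q).$$
For this $\lambda$ we have $F\notin\mathcal A(2\Gamma)$, and hence $x(F_\lambda)\ge\langle\lambda,y\rangle+1$. As $\langle\lambda,p\rangle\le1/2$, inequality (2) gives
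$$f(F_\lambda)\ge y+\mathbf 1/(4\sqrt Q).$$
Thus $F$ is not pareto optimal.

□

## 4 Lower Bounds

We return to minimization and show that no oracle algorithm does essentially better than Algorithm 1. The algorithm may be randomized, and it knows $E$ and all weights.

Our instances consist of a fixed set $T$ and $n$ further disjoint parts of $E$, called *slots*. Each slot has a nonempty list of *open* subsets and a disjoint nonempty list of *closed* subsets. A solution consists of $T$ and one listed subset from each slot. It determines the set $O\subseteq\{1,\dots,n\}$ of its open slots.

Let $0<\delta\le1/4$, with $\delta n$ an integer. Call $O$ *public* if $|O|\le\delta n$ or $|O|\ge(1-\delta)n$. Choose a uniformly random ordering of the slots, independently of the weights. A solution is feasible if $O$ is public or is an initial segment of this ordering. The feasible solutions that are not public are called *hidden*.

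**Proposition 5** *There is an oracle for this family such that every algorithm with at most $\exp(\delta^4n/4)$ calls returns a hidden solution with probability at most $(n+1)\exp(-\delta^4n/4)$.*

**Proof:**
The oracle returns a public minimizer whenever there is one, by a rule that does not depend on the ordering.

Fix a query. The best value with open set $O$ is a constant plus $v(O)$, where $v_i$ is the best open value of slot $i$ minus its best closed value. If $\{i:v_i<0\}$ is public, there is a public minimizer.

Otherwise let $B$ index the $\delta n$ smallest entries of $v$, let $B'$ index the $\delta n$ largest, and let $D$ be the rest. Then $v<0$ on $B$ and $v\ge0$ on $B'$. Put $a=\min_B|v_i|$ and $a'=\min_{B'}v_i$. Let $v'$ be $v$ truncated to $[-a,a']$, so that $v'=v$ on $D$.

Let $K$ be the initial segment of size $pn$, where $\delta<p<1-\delta$. Both $B$ and $B\cup D$ are public, and
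$$v(K)-(1-p)v(B)-p\,v(B\cup D)\ \ge\ v'(K)-v'(B)-p\,v'(D).$$
The right side has mean $((1-p)a+pa')\delta n\ge\delta^2n\max\{a,a'\}$. By Hoeffding's inequality for sampling without replacement [10], it is negative with probability at most $\exp(-\delta^4n/2)$. So a fixed query has a hidden answer with probability at most $n\exp(-\delta^4n/2)$.

Run the algorithm with the oracle of the public solutions alone. Its queries and its output are then independent of the ordering. The true run differs from this one with probability at most $n\exp(-\delta^4n/4)$. The output is hidden with probability at most $1/\binom n{\delta n}\le\exp(-\delta^4n/4)$.

□

It remains to make every optimal solution hidden. Anonymity prevents us from prescribing an imbalance between the criteria. Instead we use the random imbalance of $T$, whose norm is of order $\sqrt{kQ}$. An open slot has a small cost but offers choices that can correct an imbalance of order $\sigma$. So the best number of open slots is of order $\sqrt{kQ}/\sigma$, and we arrange that it is not public.

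**Theorem 3** *For every $\varepsilon>0$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $0<\sigma\le1$ and $2\le Q\le\sigma^2k/\ln^3k$. Then there are $\sigma$-anonymous weights on at most $2k$ elements and an independent random family of $k$-element sets, with an oracle, such that every algorithm with at most*
$$\exp(c\sqrt{kQ}/\sigma)$$
*calls finds a max-ordering optimal solution with probability at most $\varepsilon$. In particular this holds for lex-MO solutions.*

**Proof:**
Put $S=\sqrt{kQ}$ and $\lambda^0=\mathbf 1/\sqrt Q$. All constants below depend only on $\varepsilon$.

*The fixed part.* The set $T$ will have between $k/2$ and $k$ elements. For $e\in T$ let $u(e)$ be uniform on $\{0,1\}^Q$. Write $w(T)=\bar b\,\mathbf 1+b$ with $b\perp\mathbf 1$, and let $b_+$ be the positive part of $b$. There is a constant $0<\kappa\le1$ such that, for large $k$ and except with probability $\varepsilon/4$,
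$$\kappa S\le\|b_+\|\le\|b\|\le S/\kappa.\tag{3}$$
The last inequality follows from $\mathbb E\|b\|^2\le2S^2$. For the first, the Berry–Esseen theorem gives $\Pr(|b_{2j-1}-b_{2j}|\le s\sqrt k)=O(s+k^{-1/2})$. By Markov's inequality, except with a probability of the same order, at least half of these $\lfloor Q/2\rfloor$ differences exceed $s\sqrt k$. In that case $\|b_+\|\ge\|b\|_1/(2\sqrt Q)\ge sS/12$. Take $s$ small.

*The slots.* Define $\theta\in(0,\pi/4)$ and $A$ by
$$\tan\theta=\frac{\kappa^2}4,\qquad A=\max\Big\{\frac2{1/\cos\theta-1},\ \frac1{\kappa\sin\theta}\Big\}.$$
Choose a constant $\delta\le\kappa/(8A)$ with $1/\delta$ an integer. Let $r$ be a large integer constant, and put $\nu=r\sigma/\sqrt\pi$. Take for $n$ a multiple of $1/\delta$ with
$$AS\le n\nu\le2AS .$$
Then $n=\Theta(S/\sigma)$, and $rn=o(k)$ by the bound on $Q$. Let $|T|=k-rn$.

The only closed subset of a slot consists of $r$ elements with $u(e)=0$. The slot also contains $r$ pairs of elements with
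$$u(e)=\frac{\sigma}{\sqrt\pi\cos\theta}\,\lambda^0\in[0,1]^Q .$$
An open subset takes one element from each pair. The weights are $\sigma$-anonymous, and every solution has $k$ elements. Let $s(F)=w(F\setminus T)$.

*Public solutions.* The minimum of two independent standard normal variables has mean $-1/\sqrt\pi$ and variance less than one. Fix a unit vector $\lambda$, which may depend on the weights of $T$. In each slot, the noise of the closed subset in direction $\lambda$ has mean $0$. The smallest noise of an open subset in this direction has mean $-\nu$. Both have variance at most $\sigma^2r$.

Let $\Delta(\lambda)$ be the sum of the absolute deviations of these $2n$ variables from their means. Then every solution satisfies
$$\langle\lambda,s(F)\rangle\ge|O|\,\nu\Big(\frac{\langle\lambda,\lambda^0\rangle}{\cos\theta}-1\Big)-\Delta(\lambda),\tag{4}$$
and $\mathbb E\,\Delta(\lambda)\le2n\sigma\sqrt r\le4\sqrt\pi AS/\sqrt r$. Choose $r$ so large that, except with probability $\varepsilon/4$, we have $\Delta(\lambda)\le\kappa S/4$ for both $\lambda=\lambda^0$ and $\lambda=b_+/\|b_+\|$.

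Case 1: $|O|\ge(1-\delta)n$.
By (4) with $\lambda=\lambda^0$ and the choice of $A$, the average objective value is at least $\bar b+(S-\kappa S/4)/\sqrt Q$.

Case 2: $|O|\le\delta n$.
Here $|O|\nu\le\kappa S/4$. For $\lambda=b_+/\|b_+\|$, (3) and (4) give $\langle\lambda,f(F)-\bar b\mathbf 1\rangle\ge\kappa S/2$. This $\lambda$ is nonnegative and has $\|\lambda\|_1\le\sqrt Q$.

In both cases
$$\max_qf_q(F)\ge\bar b+\kappa\sqrt k/2.\tag{5}$$

*A better solution.* Open the initial segment of size $j=\lfloor\|b\|/(\nu\sin\theta)\rfloor$. By (3) and the choice of $A$ we have $j\le n$. From each pair in an open slot take the element with smaller weight in the unit direction
$$\lambda^*=\lambda^0\cos\theta+\frac b{\|b\|}\sin\theta .$$
Call this solution $F^*$. The noise of an element chosen in this way has mean $-\sigma\lambda^*/\sqrt\pi$. So, given the weights of $T$ and the ordering,
$$\mathbb E\,s(F^*)=j\nu\Big(\frac{\lambda^0}{\cos\theta}-\lambda^*\Big)=\|b\|\tan\theta\cdot\lambda^0-b+O(1).$$
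Each coordinate of $s(F^*)-\mathbb E\,s(F^*)$ is a sum of $rn$ independent centred subgaussian terms of scale $O(\sigma)$. With probability $1-o(1)$ all these coordinates are $O(\sigma\sqrt{rn\ln k})$. This is $o(\sqrt k)$, because
$$\sigma^2rn\ln k=O(\sigma S\ln k)=O(k/\sqrt{\ln k}).$$
Therefore
$$\max_qf_q(F^*)\le\bar b+\frac{\|b\|\tan\theta}{\sqrt Q}+o(\sqrt k)\le\bar b+\kappa\sqrt k/4+o(\sqrt k).$$

Comparing with (5), we see that all max-ordering optimal solutions are hidden, except with probability $\varepsilon/2+o(1)$. Since $n=\Theta(\sqrt{kQ}/\sigma)$, Proposition 5 completes the proof.

□

Finally we show that the noise alone does not give a subexponential bound.

**Theorem 4** *Let $Q=2$ and $0<\sigma\le1$, and drop the requirement of invariance under permutations from Definition 2. For every $\varepsilon>0$ there is a $c>0$ such that, for infinitely many $k$, the conclusion of Theorem 3 holds with $\exp(ck)$ calls.*

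**Proof:**
Take $T=\emptyset$, $\delta=1/4$, $n$ a multiple of $4$, and $k=rn$. Each slot has one open subset of $r$ elements with $u(e)=(1,0)$, and one closed subset of $r$ elements with $u(e)=(0,1)$.

Without noise, every public solution has an objective value of at least $3k/4$. The initial segment of size $n/2$ gives $(k/2,k/2)$. The sum of the absolute noises of the $2n$ subsets in both criteria has mean at most $4n\sqrt r=4k/\sqrt r$. For a large constant $r$ it is less than $k/8$ with probability at least $1-\varepsilon/2$. In that case every max-ordering optimal solution is hidden, and Proposition 5 applies.

□

The instances of Theorem 3 use elements with different expected weights. We do not know whether the bound of Theorem 2, where all weights have the same distribution, can be improved to a quasi-polynomial one for fixed $Q$.

## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

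[2] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming*, 197:1221–1263, 2023.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), Article 4, 2015.

[5] S. Chung, H.W. Hamacher, F. Maffioli, and K.G. Murty. Note on combinatorial optimization with max-linear objective functions. *Discrete Applied Mathematics*, 42:139–145, 1993.

[6] M.E. Dyer and A.M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14:162–176, 1989.

[7] M. Ehrgott. Lexicographic max-ordering – a solution concept for multicriteria combinatorial optimization. Preprint 268, Fachbereich Mathematik, Universität Kaiserslautern, 1995.

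[8] M. Ehrgott and A.J.V. Skriver. Solving biobjective combinatorial max-ordering problems by ranking methods and a two-phases approach. *European Journal of Operational Research*, 147:657–664, 2003.

[9] H.W. Hamacher and G. Ruhe. On spanning tree problems with multiple objectives. *Annals of Operations Research*, 52:209–230, 1994.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] E.L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18:401–405, 1972.

[12] J. Lee, S. Onn, and R. Weismantel. Approximate nonlinear optimization over weighted independence systems. *SIAM Journal on Discrete Mathematics*, 23:1667–1681, 2009.

[13] V.D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 5:288–295, 1971.

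[14] A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41:1266–1284, 2012.

[15] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, number 1206 in Lecture Notes in Mathematics, pages 167–241, 1986.

[17] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, pages 681–690, 2009.

[18] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
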